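# A SHORT PROOF THAT INFORMATION DISCOVERY HAS NO VALUE IN ROBUST LINEAR OPTIMIZATION WITH CONTINUOUS RECOURSE AND ONE UNCERTAIN CONSTRAINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider robust linear optimization with decision-dependent information discovery, continuous recourse and an uncertainty polytope. Karabas, Lefebvre and Poss showed, under compactness assumptions and for downward monotone polytopes, that discovery has no value when only one constraint is uncertain. We give a short, self-contained proof: a static solution is obtained by minimizing the sum of the squared constraint violations at the vertices of the polytope. The proof needs no reformulation and invokes no duality, separation or minimax theorem. It applies to every polytope and to each first-stage decision separately. One further step removes the compactness assumptions on the decisions. We also give short proofs of their existence theorem, under the original assumptions, and of their lifting theorem.

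*2020 Mathematics Subject Classification.* 90C17, 90C47.

*Key words and phrases.* robust optimization, decision-dependent information discovery, value of information, static solutions.

## 1. INTRODUCTION

In two-stage robust optimization, some decisions are postponed until the uncertain data are known. Decision-dependent information discovery (DDID) models situations in which the data become known only on request. The decision maker selects the parameters to observe, an adversary fixes their values, and the postponed decisions must then be feasible for all values that the other parameters can still take. A basic question is whether the observations help at all.

We study this question for the problem

$$\inf_{x\in\mathcal X,\,w\in\mathcal W}\ \sup_{\mu\in\Xi}\ \inf_{y\in\mathcal Y(w,x,\mu)} c^\top y. \tag{DDID}$$

Here, $\mathcal X\subseteq\mathbb R^{n_x}$ contains the first-stage decisions, which may be mixed-integer. The non-empty set $\mathcal W\subseteq\{0,1\}^{n_\xi}$ contains the admissible queries, and $\Xi\subseteq\mathbb R^{n_\xi}$ is a non-empty polytope. The scenarios compatible with an observation form the set

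$$\Xi(w,\mu):=\{\xi\in\Xi : w\circ\xi=w\circ\mu\},$$

and the recourse decisions range over

$$\mathcal Y(w,x,\mu):=\{y\in\mathbb R^{n_y} : T(\xi)x+W(\xi)y\le h\ \text{ for each }\xi\in\Xi(w,\mu)\},$$

where $T(\cdot)$ and $W(\cdot)$ are affine. Without observations, one solves

$$\inf_{x\in\mathcal X}\ \inf_{y\in\tilde{\mathcal Y}(x)} c^\top y, \tag{static}$$

where $\tilde{\mathcal Y}(x):=\{y\in\mathbb R^{n_y} : T(\xi)x+W(\xi)y\le h\text{ for each }\xi\in\Xi\}$. The value of discovery, VoD, is the difference between the optimal values $z(\text{static})$ and $z(\text{DDID})$, expressed as a percentage of the former. We read "$\mathrm{VoD}=0$" as $z(\text{DDID})=z(\text{static})$, which remains meaningful when these values are zero or infinite.

The DDID model is due to Vayanos et al. (2026). Karabas et al. (2026) studied the above version for downward monotone polytopes, that is, $\Xi=\{\xi\ge0:A\xi\le r\}$ with $A\ge0$. Their Theorem 3, which we take as their main theorem, states that $\mathrm{VoD}=0$ under compactness assumptions if a single constraint is uncertain. It extends an observation of Omer et al. (2024) on uncertain costs. Their proof has four steps. It removes the decision dependence from the robust constraints, dualizes these constraints, bounds the multipliers by Cramer's rule, and applies a theorem of Marandi and den Hertog (2018) on constraint-wise uncertainty.

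When all parameters are observed, such equivalences go back to Ben-Tal et al. (2004, Theorem 2.1). See also Subramanyam et al. (2020) for uncertain costs and Beck and Ben-Tal (2009) for a duality viewpoint. More recent work addresses neighboring questions, such as the hardness of DDID with combinatorial recourse (Chen et al. 2026) and the exactness of affine rules under fixed recourse (Leclère 2026).

**Contributions.** In Section 2, we prove the theorem of Karabas et al. (2026) with none of these four steps. Our proof uses one minimization over a compact set and one derivative. It holds for every polytope $\Xi$ and gives equality of the two objectives at every first-stage decision. We then remove the compactness assumptions on the decisions, using the fact that projections of polyhedra are closed. The ingredients are classical, and Section 2.3 credits them and compares the proof with the earlier ones. In Section 3, we give short proofs of the two other structural theorems of that paper.

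**Notation.** The symbol $\circ$ is the componentwise product, $[\cdot]^+$ is the componentwise positive part, and $\inf\emptyset=+\infty$. The objectives of (DDID) and (static) are written

$$\Phi(w,x):=\sup_{\mu\in\Xi}\ \inf_{y\in\mathcal Y(w,x,\mu)}c^\top y,\qquad S(x):=\inf_{y\in\tilde{\mathcal Y}(x)}c^\top y.$$

## 2. VALUE OF INFORMATION DISCOVERY

We first prove the theorem under its original compactness assumption. Then, we relax this assumption. Last, we discuss the relation to earlier proofs.

### 2.1. A single uncertain constraint.

The following assumption is that of Karabas et al. (2026), whose requirement that $\Xi$ be non-empty and compact is already part of our setting.

**Assumption 1.** *The set $\mathcal X$ is non-empty and compact, and one compact set $\Omega$ contains $\mathcal Y(w,x,\mu)$ for all $(w,x,\mu)\in\mathcal W\times\mathcal X\times\Xi$.*

We say that there is a *single uncertain constraint* if at most one row of $T(\xi)x+W(\xi)y\le h$ depends on $\xi$. For fixed $x$, we write this row as $g(\xi,y)\le0$. The function $g$ is affine in each of its two arguments when the other is fixed. The remaining rows, of which there may be any number, define a polyhedron $D\subseteq\mathbb R^{n_y}$ that does not depend on $\xi$.

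**Theorem 1.** *Let Assumption 1 hold and suppose that there is a single uncertain constraint. Then, $\Phi(w,x)=S(x)$ for all $(w,x)\in\mathcal W\times\mathcal X$. In particular, $\mathrm{VoD}=0$.*

*Proof.* Fix $(w,x)$. Since $\tilde{\mathcal Y}(x)\subseteq\mathcal Y(w,x,\mu)$ for each $\mu$, we have $\Phi(w,x)\le S(x)$. For the converse, it suffices to show that $S(x)\le t$ for each real number $t>\Phi(w,x)$.

Let $B$ be a closed ball containing $\Omega$, and consider the compact convex set $K:=\{y\in D\cap B: c^\top y\le t\}$. By the choice of $t$, and because $\mu\in\Xi(w,\mu)$,

$$\text{for each }\mu\in\Xi,\text{ some }y\in K\text{ satisfies }g(\mu,y)\le0. \tag{1}$$

In particular, $K\neq\emptyset$. Let $\xi^1,\dots,\xi^N$ be the vertices of $\Xi$, let $\bar y$ minimize

$$F(y):=\sum_{j=1}^N\big([g(\xi^j,y)]^+\big)^2$$

over $K$, and let $\lambda_j:=[g(\xi^j,\bar y)]^+$.

Suppose that $\Lambda:=\sum_j\lambda_j>0$. Apply (1) to $\mu:=\sum_j\lambda_j\xi^j/\Lambda\in\Xi$ to obtain $y\in K$. As the derivative of $s\mapsto([s]^+)^2$ is $2[s]^+$, the derivative of $F$ at $\bar y$ in the direction $y-\bar y$ equals

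$$2\sum_j\lambda_j\big(g(\xi^j,y)-g(\xi^j,\bar y)\big)=2\Lambda\,g(\mu,y)-2\sum_j\lambda_j^2<0.$$

This contradicts the minimality of $\bar y$, because the segment from $\bar y$ to $y$ lies in $K$.

Hence, all $\lambda_j$ vanish. The affine function $g(\cdot,\bar y)$ is thus nonpositive at the vertices of $\Xi$, and so on all of $\Xi$. Therefore, $\bar y\in\tilde{\mathcal Y}(x)$ and $S(x)\le c^\top\bar y\le t$. $\square$

### 2.2. Relaxing compactness.

Assumption 1 excludes unbounded recourse sets, such as those created by a free epigraph variable. The proof above uses it only to obtain the minimizer $\bar y$. To dispense with it, we use the standard consequence of Fourier–Motzkin elimination that a coordinate projection of a polyhedron is a polyhedron, and hence closed (Schrijver 1986, Section 12.2).

**Proposition 1.** *Suppose that there is a single uncertain constraint. Then, even without Assumption 1, $\Phi(w,x)=S(x)$ holds in $[-\infty,+\infty]$ for all $(w,x)\in\mathcal W\times\mathcal X$.*

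*Proof.* Repeat the proof of Theorem 1 with $B:=\mathbb R^{n_y}$, so that $K$ is a non-empty polyhedron. We only need to check that $F$ attains its minimum on $K$. The set

$$U:=\{u\in\mathbb R^N:\text{ some }y\in K\text{ satisfies }g(\xi^j,y)\le u_j\text{ for all }j\}$$

is non-empty and is the projection of a polyhedron. It therefore has a point $\bar u$ of least Euclidean norm. Let $\bar y\in K$ satisfy $g(\xi^j,\bar y)\le\bar u_j$ for all $j$. For each $y\in K$, the vector with entries $[g(\xi^j,y)]^+$ lies in $U$. Thus, $F(y)\ge\|\bar u\|_2^2\ge F(\bar y)$. $\square$

### 2.3. Relation to earlier proofs.

The observation mechanism enters our proof only through $\mu\in\Xi(w,\mu)\subseteq\Xi$. These relations also place (DDID) between the static and the fully observed problems, as Karabas et al. (2026) note in their introduction. Once (1) is available, there is no need to describe $\Xi(w,\mu)$ or to dualize over it. Downward monotonicity and bounds on multipliers then play no role.

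From (1), one could conclude by citing a minimax theorem or the constraint-wise theorems of Ben-Tal et al. (2004) and Marandi and den Hertog (2018). One could also use linear programming duality as in Gorissen et al. (2015, Section 8). These routes leave the main step to the cited result. Indeed, Theorem 1 already contains von Neumann's minimax theorem.

**Example 1.** Let $M$ be a matrix game, normalized to have entries in $[0,1]$. Take no variable $x$, let all parameters be queried, and let $\Xi:=\{\xi\ge0:\sum_i\xi_i\le1\}$. The recourse consists of a probability vector $y$ and a cost $\tau\in[0,1]$, subject to $\xi^\top My\le\tau$. Theorem 1 then reads

$$\sup_{\xi\in\Xi}\ \min_y\ \xi^\top My=\min_y\ \max_{\xi\in\Xi}\ \xi^\top My.$$

Since $M\ge0$, we may restrict $\xi$ to probability vectors on both sides. This is the minimax theorem for $M$.

The closest earlier argument is that of Ben-Tal et al. (2004). It selects finitely many scenarios by compactness, obtains weights from a convex theorem of the alternative, and averages the scenarios with these weights. We borrow the averaging from it. In our proof, the scenarios are the vertices and the weights are the violations at $\bar y$, so no theorem is needed to produce them.

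This choice of weights is also classical. Positive parts and the sum of their squares appear in the treatment of matrix games by Brown and von Neumann (1950). The same idea underlies the nearest-point proof of the separation theorem, the approachability argument of Blackwell (1956) and the penalty proof of the multiplier rule by McShane (1973). Our contribution is to show that this device, applied directly to (1), gives the whole theorem.

## 3. OTHER BASIC PROPERTIES

The results of this section allow any number of uncertain constraints. They are Theorems 2 and 1 of Karabas et al. (2026), respectively, and neither is used in Section 2.

### 3.1. Existence of solutions.

The original proof establishes joint lower semicontinuity of the recourse value in $(x,\mu)$, using continuity of polyhedral set-valued maps and Berge's maximum theorem. For existence, we can keep $\mu$ fixed, so that these tools are not needed.

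**Theorem 2.** *Let Assumption 1 hold. If (DDID) is feasible, then its optimal value is finite and is attained by some $(w,x)\in\mathcal W\times\mathcal X$.*

*Proof.* The value $z:=z(\text{DDID})$ is finite because the problem is feasible and $c^\top y$ is bounded on $\Omega$. As $\mathcal W$ is finite and $\mathcal X$ is compact, there are $w\in\mathcal W$ and a sequence $x^k\to\bar x$ in $\mathcal X$ such that the values $\Phi(w,x^k)$ are finite and tend to $z$.

Fix $\mu\in\Xi$, and choose $y^k\in\mathcal Y(w,x^k,\mu)\subseteq\Omega$ with $c^\top y^k\le\Phi(w,x^k)+1/k$. A subsequence converges to some $\bar y$, which satisfies $c^\top\bar y\le z$. For each $\xi\in\Xi(w,\mu)$, the inequality $T(\xi)x^k+W(\xi)y^k\le h$ passes to the limit, so $\bar y\in\mathcal Y(w,\bar x,\mu)$. Since $\mu$ was arbitrary, $\Phi(w,\bar x)\le z$. $\square$

### 3.2. Lifting to a downward monotone polytope.

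Let $\Theta:=\{\sigma=(\sigma^+,\sigma^-)\in\mathbb R^{2n_\xi}_{\ge0}:\check A\sigma\le r\}$ be a polytope with $\check A\ge0$, and let $f(\sigma):=\sigma^+-\sigma^-$. The *lifted problem* is (DDID) with uncertainty set $\Theta$, data $T(f(\cdot))$ and $W(f(\cdot))$, and queries $v=(w,w)$ for $w\in\mathcal W$. We denote its sets of compatible scenarios by $\Theta(v,\sigma)$, its recourse sets by $\check{\mathcal Y}(v,x,\sigma)$ and its objective by $\check\Phi(v,x)$. The proof below condenses that of Karabas et al. (2026) and uses their map $s$.

**Theorem 3.** *If $\Xi=f(\Theta)$, then $\check\Phi((w,w),x)=\Phi(w,x)$ for all $(w,x)\in\mathcal W\times\mathcal X$. Hence, (DDID) and the lifted problem have the same optimal value.*

*Proof.* Let $v:=(w,w)$ and $s(\xi):=([\xi]^+,[-\xi]^+)$, so that $f(s(\xi))=\xi$. For $\sigma\in\Theta$, we have $0\le s(f(\sigma))\le\sigma$, and $\check A\ge0$ then gives $s(\Xi)\subseteq\Theta$. Both maps act on each parameter separately. Thus, for $\sigma\in\Theta$ and $\mu\in\Xi$,

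$$f(\Theta(v,\sigma))\subseteq\Xi(w,f(\sigma)),\qquad s(\Xi(w,\mu))\subseteq\Theta(v,s(\mu)).$$

The first inclusion gives $\mathcal Y(w,x,f(\sigma))\subseteq\check{\mathcal Y}(v,x,\sigma)$, so $\check\Phi(v,x)\le\Phi(w,x)$. The second gives $\check{\mathcal Y}(v,x,s(\mu))\subseteq\mathcal Y(w,x,\mu)$, which yields the reverse inequality. $\square$

## 4. CONCLUSION

For linear problems with continuous recourse, an uncertainty polytope and one uncertain constraint, a least-squares argument shows that discovery has no value. If the decision of least squared violation were not robustly feasible, its violations would define a scenario whose recourse decision leads to a smaller violation. With several uncertain constraints, different rows may call for different averaged scenarios, and the argument no longer applies. It would be interesting to bound the value of discovery in terms of how far apart these scenarios are.
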